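# The smoothed complexity of real-valued multiple-instance learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In real-valued multiple-instance learning, a bag of $r$ points in $\mathbb R^n$ is labeled by the distance from a hidden target to its nearest point. Dooly, Goldman and Kwek showed that the problem is hard for arbitrary bags and asked what happens under distributional assumptions. We study smoothed bags, whose points may depend on each other arbitrarily before each receives independent Gaussian noise of standard deviation $\sigma$. We show that the target can be found exactly in time $(nr/\sigma)^{O(\sqrt n)}$. We also prove a matching lower bound. For $r\ge n^{13}$ and $\sigma=r^{-5}$, a statistical query learner needs $r^{\Omega(\sqrt n)}$ queries or inverse tolerance to predict even one bit of the label. This holds although the labels are exact, and even if the learner also sees $\sqrt n/5$ examples in full. A version of our algorithm works in this same model, so the complexity of locating the target there is $r^{\Theta(\sqrt n)}$.

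*Keywords:* Learning theory; Multiple-instance learning; Smoothed analysis; Statistical queries

## 1. Introduction

In *multiple-instance* (MI) learning an example is a bag of points, and a single label is given for the whole bag. The model comes from drug activity prediction [9]. There a bag lists the shapes that a molecule can take, and the best fitting shape decides how well the molecule binds. Dooly, Goldman and Kwek [10] studied a real-valued form of the model, in which the label is the distance from an ideal shape, the *target*, to the nearest point of the bag.

They proved that finding a consistent target is NP-hard and that predicting labels is as hard as learning DNF. They also showed that the target is easy to find if the learner can ask for the labels of translates of a bag. They left open whether some nontrivial assumption on the distribution of bags allows the target to be approximated efficiently without such queries, and whether hardness survives for restricted distributions.

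The traditional assumption is that the points of a bag are independent, which the shapes of one molecule are not. Smoothed analysis [21] suggests a more plausible one. The bag is arbitrary, but each of its points is slightly perturbed before the label is measured.

There is reason to expect this to make the problem easy. The DNF reduction of [10] arranges the points so that the label of an example reveals one bit. After a perturbation, each label is an exact equation relating the target to a generic point, and $n+1$ such equations determine the target. The label is also correlated with the noise of the nearest point, in a direction that depends on the target. The perturbation thus resembles a free random query.

We show that smoothing saves a square root in the exponent and, for statistical algorithms, nothing more. Without smoothing, the reduction from 3-Sat in [10] rules out finding a consistent target in time $2^{o(n)}$ under the exponential time hypothesis. With smoothing, we recover the target exactly in time $(nr/\sigma)^{O(\sqrt n)}$ (Theorem 10). Our main result is the matching lower bound (Theorem 1). It constructs smoothed bags in which the points that do not determine the label cancel every low-degree trace of the point that does.

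## 2. The smoothed real-valued multiple-instance model

Let $n,r\ge2$ and $0<\sigma\le1$. An adversary chooses a target $t\in[-1,1]^n$ and a distribution $\mathbf D$ on $r$-tuples $(p_1,\dots,p_r)$ of points of $[-1,1]^n$. The learner knows neither. To produce an example we draw a tuple from $\mathbf D$, draw independent standard Gaussian vectors $g_1,\dots,g_r$, and form the bag
$$b=(q_1,\dots,q_r),\qquad q_j=p_j+\sigma g_j .$$
Its label is
$$y=f_t(b)=\min_j|q_j-t|^2 ,$$
where we square the distance for convenience. Running times count arithmetic operations on real numbers.

A *statistical query* [14] of tolerance $\tau$ is a measurable function $\psi(b,y)$ with values in $[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E\,\psi(b,y)$. An *$m$-example statistical learner* receives $m$ labeled bags in full and may then make adaptive statistical queries. Its computation is not restricted. The usual statistical query model is the case $m=0$.

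We write $\mu(f)$ for the integral of $f$ against a signed measure $\mu$, and $\|\mu\|$ for the total variation norm. We write $\varphi$ for the standard normal density and $h_i$ for the orthonormal Hermite polynomials. Their products are $h_\alpha$, of degree $|\alpha|$. We use the inequality [13]
$$|h_i(x)|\le e^{x^2/4}\qquad(x\in\mathbb R).\tag{1}$$

## 3. Prior work

For Boolean labels, efficient algorithms for bags of independent points were given by Long and Tan [16], Auer, Long and Srinivasan [2], and Blum and Kalai [4]. Sabato and Tishby [20] allow arbitrary bags, given a single-instance learner that tolerates arbitrary one-sided noise. For real labels, the related problem of regression on a maximum of linear functions has been studied with Gaussian covariates [5]. Bhaskara et al. [3] give a smoothed analysis of finding a subspace that contains a fraction of the data. Our problem corresponds to a hyperplane containing a $1/r$ fraction, which is outside their range.

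The closest algorithms are those for learning several halfspaces. Alman, Patel and Servedio [1] learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt n)}$. Patel and Vempala [19] obtain this bound for intersections of polynomially many halfspaces with an inverse polynomial margin. They guess about $\sqrt n$ examples that belong to one halfspace and combine them with many one-sided constraints. We borrow this step. In their setting it yields a weak predictor, which is then boosted. We show that for smoothed bags it leaves a single feasible point, which is the target.

Our lower bound uses the moment-matching method of Diakonikolas, Kane and Stewart [8], which has also been used to hide a linear relation among outliers [7]. Encoding a hidden integer by quadratic features goes back to Klivans and Sherstov [15] and Tiegel [22]. Daniely, Srebro and Vardi [6] prove conditional hardness for ReLU networks in other smoothed settings. The new difficulty here is that the label must be the exact distance to the nearest point *after* a perturbation that the adversary does not control.

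## 4. Results for the smoothed model

### 4.1. Negative results

**Theorem 1.** *There are constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $r\ge n^{13}$, $0<\sigma\le r^{-5}$, $m\le\sqrt n/5$ and $\tau=r^{-c_0\sqrt n}$. Consider an $m$-example statistical learner that makes at most $1/\tau$ queries of tolerance $\tau$, and outputs a rule for predicting whether the label of a new bag exceeds $13/4$. Then there are a target, a distribution $\mathbf D$ and legal answers for which, with probability at least $1-\tau$, the rule has accuracy at most $1/2+\tau$.*

*In particular, no such learner can find every target to within distance $r^{-3}$ with probability greater than $\tau$.*

Our bags have one point for each integer $j$ in an interval. The squared distance from point $j$ to the target is a constant, plus a small multiple of $(A-j)^2$, plus a much smaller multiple of $X_j$. Here $A$ is a hidden integer, and $X_j$ is the noise of point $j$ in a hidden direction. The label therefore reveals $X_A$.

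If the $X_j$ were independent, correlating the label with the noise would expose the hidden direction. We reweight the other $X_j$ to cancel this effect (Lemmas 2–4), and show that statistical queries then learn nothing (Lemma 5). Finally we run the heat equation backwards to show that the reweighted bags can be produced by Gaussian perturbation (Lemmas 6 and 7).

Throughout this section $n$ is large. Let $B$ be the largest integer with $4B^{12}+1\le r$, so that $B\ge n$ and $r\le5B^{12}$. Index the points of a bag by a set $I$ of $r$ consecutive integers that includes $\pm2B^{12}$ and lies in $[-3B^{12},3B^{12}]$. Define the entire function
$$\Delta(x,\xi)=2e^{x^2/2-2(x-\xi)^2}\sum_{i<B}h_i(0)\,h_i(2x-2\xi)-1 .$$

**Lemma 2.** *Let $f$ range over univariate polynomials of degree less than $B$.*

*(a) Let $\xi\in[-1,1]$ and let $X$ be standard normal. Then $\mathbb E[(1+\Delta(X,\xi))f(X)]=f(\xi)$, and in particular $\mathbb E\,\Delta(X,\xi)=0$. For real $x$ we have $|\Delta(x,\xi)|\le6B$. If also $|x|\le B$, then moving $x$ and $\xi$ by complex amounts of modulus at most $\varepsilon\le1/(2B)$ changes $\Delta$ by $O(B^2\varepsilon)$.*

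*(b) There is a real function $c$, supported on $C=\{x\in\mathbb Z:|x|\le B^8,\ x\equiv1 \pmod B\}$, such that $\sum_xc(x)f(x)=f(0)$ for all $f$, and $\sum_xc(x)^2\le16B^{-5}$.*

**Proof.** (a) After substituting $z=2x-2\xi$, the expectation becomes
$$\int\varphi(z)\sum_{i<B}h_i(0)h_i(z)\,f(\xi+z/2)\,dz=f(\xi).$$
By (1), $|1+\Delta|\le2Be^{x^2/2-(x-\xi)^2}\le2Be^{\xi^2}$, which gives $|\Delta|\le6B$.

Since $h_i'=\sqrt i\,h_{i-1}$, Taylor's formula and (1) give $|h_i(x+z)|\le e^{x^2/4+\sqrt i|z|}$ for complex $z$. When $|x|\le B$, moving both arguments of $\Delta$ by at most $1/B$ changes the exponent in its definition by $O(1)$. Hence $\Delta=O(B)$ on that polydisc, and Cauchy's estimate gives the last claim.

(b) Let $M$ be the maximum of $|f|$ on $[-B^8,B^8]$. Markov's inequality for polynomials gives $|f'|\le MB^{-6}$ there. So $|f|\ge M/2$ on a subinterval of length $B^6/2$, which contains at least $B^5/4$ points of $C$. Thus $f(0)^2\le16B^{-5}\sum_{x\in C}f(x)^2$. Let $c$ be the vector of least norm in $\ell_2(C)$ that represents the functional $f\mapsto f(0)$. □

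We now define the weights. Let $L=B^{11}$ and $G(j)=\varphi(j/L)/L$ for $j\in\mathbb Z$. Fix $\xi\in[-1,1]$, let $(X_j)_{j\in\mathbb Z}$ be independent standard normals, and put $\Delta_j=\Delta(X_j,\xi)$. For $A\in\mathbb Z$ set
$$W_0(A)=G(A),\qquad W_{l+1}(A)=\sum_jc(A-j)\,\Delta_j\,W_l(j),$$
$$V_A=\frac1{G(A)}\sum_{l=0}^{B-1}(-1)^lW_l(A).$$
Unrolling the recursion gives
$$W_l(A)=\sum_{j_1,\dots,j_l}c(A-j_1)c(j_1-j_2)\cdots c(j_{l-1}-j_l)\,G(j_l)\,\Delta_{j_1}\cdots\Delta_{j_l}.\tag{2}$$

In a nonzero term we have $j_i\equiv A-i\pmod B$. So for $l\le B$ the indices are distinct, their set determines their order, and they lie within $B^9$ of $A$. For $l<B$ none of them equals $A$. Hence $V_A$ is a multilinear polynomial in the $\Delta_j$ with $j\ne A$, and its constant term is $1$.

For $|A|\le B^{12}$ all these indices lie in $I$, and we define
$$Z_A=\sum_{S\subseteq I}r^{-|S|}\,|\partial_S(V_A-1)| ,$$
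where $\partial_S$ differentiates once in each $\Delta_j$ with $j\in S$. By Taylor's formula, $V_A$ stays within $Z_A$ of $1$ even if every $\Delta_j$ is moved by a complex amount of modulus at most $1/r$.

**Lemma 3.** *If $|A|\le B^{12}$, then $\Pr[Z_A>1/10]\le e^{-B^2}$.*

**Proof.** Write $V_A-1=\sum_{S\ne\emptyset}a_S\prod_{j\in S}\Delta_j$. For $|j-A|\le B^9$ we have $G(j)/G(A)\le\exp(B^{21}/L^2)\le2$. So (2) gives
$$\sum_{|S|=l}a_S^2\le4(16B^{-5})^l .$$

Let $p=B^2$. The $p$th power of the absolute value of a multilinear polynomial is convex in each variable. The $\Delta_j$ are independent, have mean zero, and are bounded by $6B$. Replacing them one at a time by independent uniform elements of $\{\pm6B\}$ therefore cannot decrease the $L_p$ norm of such a polynomial. The hypercontractive inequality [18, Chapters 9 and 10] now gives, for every $S$,
$$\|\partial_S(V_A-1)\|_p^2\le\sum_{S'\ne\emptyset}(36pB^2)^{|S'|}a_{S'}^2\le4\sum_{l\ge1}(576/B)^l=O(1/B).$$
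Since $\sum_{S\subseteq I}r^{-|S|}\le e$, we get $\|Z_A\|_p\le1/(10e)$. Markov's inequality for $Z_A^p$ finishes the proof. □

Let $X^A$ be the vector $X=(X_j)_{j\in I}$ with the entry $X_A$, if present, replaced by $\xi$. Define a nonnegative measure on $\mathbb R\times\mathbb R^I$ by
$$\mu_\xi(f)=\sum_{|A|\le B^{12}}G(A)\,\mathbb E\big[V_A\,\mathbf 1\{|V_A-1|\le\tfrac12\}\,f(A/L,X^A)\big].$$
Under this measure one coordinate always equals $\xi$. Its low moments are nevertheless almost exactly Gaussian.

**Lemma 4.** *For every $\xi\in[-1,1]$:*

*(a) $|\mu_\xi(h_\alpha)-\mathbf 1\{\alpha=0\}|\le e^{-B^2/10}$ whenever $|\alpha|<B$;*

*(b) $\sum_\alpha\rho^{|\alpha|}\mu_\xi(h_\alpha)^2\le32/(1-\rho)$ whenever $0\le\rho<1$.*

**Proof.** (a) Let $f=h_\alpha$. We first drop the indicator and sum over all $A\in\mathbb Z$. Put
$$J_l=\sum_A\mathbb E[W_l(A)f(A/L,X)].$$
For $l<B$ the weight $W_l(A)$ does not involve $X_A$. Lemma 2(a) therefore gives
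$$\sum_A\mathbb E[W_l(A)f(A/L,X^A)]=\sum_A\mathbb E[W_l(A)(1+\Delta_A)f(A/L,X)]=J_l+J_{l+1}.$$
The last step uses $f(j/L,X)=\sum_Ac(A-j)f(A/L,X)$, which is Lemma 2(b).

The alternating sum over $l<B$ telescopes to $J_0\pm J_B$. Each term of $W_B(A)$ contains $B$ distinct factors $\Delta_j$, and each monomial of $f$ misses at least one of the corresponding $X_j$. Hence $J_B=0$.

Next, $J_0=0$ unless $f$ is a polynomial $h_i$ in the first coordinate alone. In that case, Poisson summation writes $J_0=\sum_AG(A)h_i(A/L)$ as $\mathbf 1\{i=0\}$ plus terms of modulus $|2\pi kL|^ie^{-2\pi^2k^2L^2}/\sqrt{i!}$, one for each integer $k\ne0$. These terms sum to at most $e^{-L^2}$.

It remains to bound the part that was added. Since $\sum_x|c(x)|=O(B)$, (2) gives
$$G(A)|V_A|\le B^{O(B)}\max_{|j-A|\le B^9}G(j).$$
Also $|h_i(x)|\le(|x|+\sqrt B)^B$ for $i<B$, and the factor of $f$ that depends on $X^A$ has $L_2$ norm at most $2$. By Lemma 3 and Cauchy–Schwarz, the terms with $|A|\le B^{12}$ and $|V_A-1|>1/2$ contribute at most $B^{O(B)}e^{-B^2/2}$. The terms with $|A|>B^{12}=BL$ contribute at most
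$$B^{O(B)}\sum_{|A|>BL}(|A|/L+\sqrt B)^Be^{-A^2/(8L^2)}\le B^{O(B)}e^{-B^2/8}.$$
The same estimates show that all the sums above converge absolutely.

(b) Mehler's kernel is
$$M_\rho(x,x')=\sum_i\rho^ih_i(x)h_i(x')=\frac{\varphi\big((x'-\rho x)/\sqrt{1-\rho^2}\big)}{\sqrt{1-\rho^2}\,\varphi(x')} .$$
The sum in (b) is the integral against $\mu_\xi\otimes\mu_\xi$ of the product of $M_\rho$ over all coordinates. Termwise integration is justified by (1). The kernel is positive, so we may replace each of the two truncated weights by $2$.

Fix the two integers $A$ and $A'$. The kernel integrates to $1$ against a standard normal in either argument. The coordinates in $I$ therefore contribute $1$ if $A\ne A'$, and $M_\rho(\xi,\xi)\le2/\sqrt{1-\rho^2}$ otherwise.

As a function of $A'$, the product $G(A')M_\rho(A/L,A'/L)$ is a normal density with standard deviation $L\sqrt{1-\rho^2}$. Its sum over $\mathbb Z$ is at most its integral plus its maximum, and hence at most $2/\sqrt{1-\rho^2}$. Finally $\sum_AG(A)\le2$. The total is at most $32/(1-\rho^2)$. □

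We now plant $\mu_\xi$ in hidden directions. Let $v=\lfloor\sqrt n\rfloor-1$. For a unit vector $s\in\mathbb R^v$ define
$$t_s=(s\otimes s,\ s,\ 1,\ 0,\dots,0)\in[-1,1]^n,\qquad u_s=(e_n-2t_s)/\sqrt{13}.$$
The last coordinate of $t_s$ is zero, $|t_s|^2=3$ and $|u_s|=1$.

Let $\Omega$ be the space of triples $(a,w,\xi)$ with $a\in\mathbb R^v$, $w=(w_j)_{j\in I}\in(\mathbb R^n)^I$ and $\xi\in[-1,1]$. In both of the following measures on $\Omega$, the variable $\xi$ is drawn from $N(0,B^{-2})$ conditioned on $[-1,1]$.

- Under $Q_0$, the vector $(a,w)$ is standard Gaussian and independent of $\xi$.
- Under $Q_s$, the vector $(s\cdot a,(u_s\cdot w_j)_{j\in I})$ follows $\mu_\xi$. The orthogonal components of $a$ and of the $w_j$ are independent standard Gaussians.

By Lemma 4(a), the total mass of $Q_s$ is within $e^{-B^2/10}$ of $1$.

**Lemma 5.** *Let $s$ be uniform on the sphere and let $m\le v/4$. For every measurable $\psi:\Omega^m\times\Omega\to[-1,1]$,*
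$$\mathbb E_s\int\big|(Q_s-Q_0)(\psi(S,\cdot))\big|\;Q_s^{\otimes m}(dS)\le B^{-\Omega(v)} .$$

**Proof.** For a measurable function $\chi(s,S)$ with values in $[-1,1]$, consider the signed measure
$$\nu_\chi(dS,d\omega)=\mathbb E_s\big[\chi(s,S)\,Q_s^{\otimes m}(dS)\,(Q_s-Q_0)(d\omega)\big].$$
When $\chi$ is the sign of $(Q_s-Q_0)(\psi(S,\cdot))$, the quantity in the lemma equals $\nu_\chi(\psi)$. So it suffices to bound $\|\nu_\chi\|$ for all $\chi$. Continuous functions are dense in $L_1$ of the joint measure of $(s,S)$, so we may assume that $\chi$ is continuous.

Since $Q_s$ is singular, we smooth it. For $0<\lambda<1$, replace $(a,w)$ by $\lambda(a,w)$ plus $\sqrt{1-\lambda^2}$ times a fresh standard Gaussian vector. The resulting measure has density
$$k_s=\sum_\alpha\lambda^{|\alpha|}\mu_\xi(h_\alpha)\,h_\alpha\big(s\cdot a,(u_s\cdot w_j)_j\big)\ \ge0$$
with respect to $Q_0$, and $k_s\in L_2(Q_0)$ by Lemma 4(b). As $\lambda\to1$, the smoothed version of $\nu_\chi$ converges weakly to $\nu_\chi$. The total variation norm is lower semicontinuous under weak limits, so a bound uniform in $\lambda$ is enough.

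The norm of the smoothed version is at most the $L_2$ norm of its density. In the square of that norm, integrate over $\omega$ first and then use $|\chi|\le1$ and $k_s\ge0$. This bounds the square by
$$\mathbb E_{s,s'}\big[\langle k_s,k_{s'}\rangle^m\,|\langle k_s-1,k_{s'}-1\rangle|\big],\tag{3}$$
where $s'$ is an independent copy of $s$.

Put $z=1-|s\cdot s'|$ and $\rho=1-8z/13$. We have $u_s\cdot u_{s'}=(5+4\,s\cdot s'+4(s\cdot s')^2)/13$, so both $|s\cdot s'|$ and $|u_s\cdot u_{s'}|$ are at most $\rho$. Jointly Gaussian standard normals $Y,Y'$ with correlation $\kappa$ satisfy $\mathbb E[h_i(Y)h_j(Y')]=\kappa^i\mathbf 1\{i=j\}$. Lemma 4 therefore gives
$$\langle k_s,k_{s'}\rangle\le\frac{32}{1-\rho},\qquad|\langle k_s-1,k_{s'}-1\rangle|\le e^{-B}+\frac{64\rho^{B/2}}{1-\rho}.$$
For the second bound, apply part (a) to the $B^{O(B)}$ indices with $|\alpha|<B$, and part (b) with parameter $\sqrt\rho$ to the rest.

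The density of $z$ on $[0,1]$ is at most $2^vz^{(v-3)/2}$, and $\rho^{B/2}\le e^{-zB/4}$. With $d=v/4-3/2$, expression (3) is thus at most
$$2^{O(v)}\int_0^1z^d\big(e^{-B}+z^{-1}e^{-zB/4}\big)\,dz\le2^{O(v)}\big(e^{-B}+(v/B)^d\big).$$
This is $B^{-\Omega(v)}$ because $v\le\sqrt B$. □

It remains to realize $Q_s$ by smoothed bags. The next lemma is a local form of the classical fact that Gaussian convolution is inverted by an imaginary Gaussian shift.

**Lemma 6.** *Let $P\ge0$ be integrable on $\mathbb R^d$, let $K\subset\mathbb R^d$ be compact, let $T>0$, and let $F$ be entire on $\mathbb C^d$. Suppose that for every $x_0\in K$:*

- *$F=P$ on the closed real ball of radius $2\sigma T$ about $x_0$;*
- *$|F-P(x_0)|\le P(x_0)/3$ on the closed complex ball of that radius.*

*Then there is a function $P_0\ge0$, supported within distance $\sigma T$ of $K$, such that*
$$\|P_0*N(0,\sigma^2\mathrm{Id})-P\|_1\le3\beta\|P\|_1+\int_{\mathbb R^d\setminus K}P,\qquad\text{where }\beta=\Pr[\chi^2_{2d}>T^2].$$

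**Proof.** Let $g,g'$ be independent standard Gaussian vectors. For $x$ within distance $\sigma T$ of $K$, set
$$P_0(x)=\mathbb E\big[\operatorname{Re}F(x+\mathrm i\sigma g)\,\mathbf 1\{|g|\le T\}\big],$$
and set $P_0=0$ elsewhere. Let $P_1(x)=\mathbb E[P_0(x+\sigma g')\mathbf 1\{|g'|\le T\}]$.

On each ball in the hypothesis, the values of $\operatorname{Re}F$ are nonnegative and within a factor $2$ of one another. Hence $0\le P_0\le2P$ and $0\le P_1\le2P$ everywhere. It follows that
$$\|P_0*N(0,\sigma^2\mathrm{Id})-P_1\|_1\le2\beta\|P\|_1,$$
and that $|P_1-P|\le P$ outside $K$.

For $x\in K$ we have
$$P_1(x)=\mathbb E\big[\operatorname{Re}F(x+\sigma(g'+\mathrm ig))\,\mathbf 1\{|g|\le T,\ |g'|\le T\}\big].$$
The law of $g'+\mathrm ig$, restricted to $|g|^2+|g'|^2\le T^2$, is invariant under multiplication by complex numbers of modulus one. By the mean value property, this part of the expectation equals $(1-\beta)P(x)$. The rest lies between $0$ and $2\beta P(x)$. So $|P_1-P|\le\beta P$ on $K$. □

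We define a map $\Psi$ from $\Omega$ to labeled bags. It does not depend on $s$. The label is $13/4+\sqrt{13}\,B^{-27}\xi$.

Call $(a,w)$ *admissible* if $|a|\le2B$ and $|w_j|<2B$ for all $j$. In that case the bag consists of the points $q_j=(x_j,\zeta_j)\in\mathbb R^{n-1}\times\mathbb R$ for $j\in I$, where
$$x_j=-\tfrac12B^{-25}\big(L^2a\otimes a,\ -2jLa,\ j^2,\ 0,\dots,0\big)+B^{-27}(w_{j,1},\dots,w_{j,n-1})$$
and $\zeta_j>0$ is determined by
$$|q_j|^2=\tfrac14+B^{-27}w_{j,n}.$$
Here $|x_j|=O(1/B)$, so $\zeta_j=1/2+o(1)$. If $(a,w)$ is not admissible, we use an arbitrary fixed bag.

**Lemma 7.** *For every $s$ there is a distribution $\mathbf D_s$ on tuples of points of the unit ball with the following property. The law of a smoothed example with target $t_s$ differs from the image of $Q_s$ under $\Psi$ by $O(e^{-B})$ in total variation.*

**Proof.** For admissible $(a,w)$, expanding the square gives
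$$|q_j-t_s|^2=\tfrac{13}4+B^{-25}(L\,s\cdot a-j)^2+\sqrt{13}\,B^{-27}\,u_s\cdot w_j .$$
Under $Q_s$, the number $A=L\,s\cdot a$ belongs to $I$, and $u_s\cdot w_A=\xi$. The last term is $O(B^{-26})$, so $q_A$ is the nearest point and $\Psi$ supplies the correct label. Inadmissible pairs have $Q_s$-mass $O(e^{-B})$, and we discard them. It now suffices to approximate the law of the bag.

Fix $a$, and hence $A$. The vector $w$ is a quadratic polynomial function of $q=(q_j)_j$, with Jacobian proportional to $\prod_j\zeta_j$. Put $\xi=u_s\cdot w_A$ and $X_j=u_s\cdot w_j$. The measure that $Q_s$ induces on $q$ for this $a$ has a density $P$ of mass at most $2$. On the region where all $\zeta_j>0$, all $|w_j|<2B$, $|\xi|\le1$ and $|V_A-1|\le1/2$, this density equals
$$F(q)=\text{const}\cdot\Big(\prod_j\zeta_j\Big)\exp\Big(-\tfrac12\sum_{j,i}w_{j,i}^2-\tfrac12(B^2-1)\xi^2\Big)\,V_A .$$
Elsewhere it is zero. The function $F$ is entire in $q$.

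Let $K$ be the compact part of this region on which all $|w_j|\le B$, $|\xi|\le1/2$ and $Z_A\le1/10$. By Lemma 3 and Gaussian tail bounds, $P$ has mass $O(e^{-B})$ outside $K$. Take $T=B^7$. The dimension is $nr\le5B^{13}$, so $\beta\le e^{-B}$ in Lemma 6.

Since $\sigma\le B^{-60}$, we have $2\sigma T\le2B^{-53}$. Move a point of $K$ by a complex vector of at most this length. Then $w$ moves by $O(B^{-26})$ in Euclidean norm. The factors of $F$ other than $V_A$ change by a factor $1+o(1)$. By Lemma 2(a), each $\Delta_j$ moves by $O(B^{-24})\le1/r$, so $V_A$ stays within $1/10$ of $1$. Hence $F$ changes by at most a third of its value. A real move of this length also stays in the region where $P=F$.

Lemma 6 therefore applies and gives a function $P_0$, supported on tuples in the unit ball. Integrating $P_0$ over $a$ gives a measure of mass $1+O(e^{-B})$. Its normalization is $\mathbf D_s$. □

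**Proof of Theorem 1.** Fix the learner's random choices. For $S\in\Omega^m$, give it the examples $\Psi(S)$ and answer each query $\psi$ by $Q_0(\psi\circ\Psi)$. Its queries and its final rule $h(b)\in\{\pm1\}$ are then functions of $S$ alone. Append the query $h(b)\operatorname{sign}(y-13/4)$. Its mean under $Q_0$ is zero, because $\xi$ is symmetric and independent of the bag.

Call $(s,S)$ *bad* if one of these queries has $|(Q_s-Q_0)(\psi\circ\Psi)|>\tau/2$. We have $m\le v/4$ and $B\ge r^{1/13}$. By Lemma 5 and Markov's inequality, the bad pairs have measure at most
$$(1/\tau+1)(2/\tau)B^{-\Omega(v)}\le\tau/2,$$
provided $c_0$ is small enough. Average over the learner's random choices, and fix an $s$ for which this bound holds.

Now use the target $t_s$ and the distribution $\mathbf D_s$. By Lemma 7, this changes the law of the $m$ examples, and the mean of each query, by $O((m+1)e^{-B})\le\tau/2$. Let the oracle give the answers above whenever they are legal. With probability at least $1-\tau$ they are all legal, and the appended query has true mean at most $\tau$. This proves the first claim.

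For the second, suppose that $|t'-t_s|\le r^{-3}$. With probability $1-o(1)$, a new bag satisfies both $|f_{t'}(b)-y|=O(B^{-36})$ and $|y-13/4|\ge B^{-30}$. So $t'$ yields a rule of accuracy $1-o(1)$. □

The same proof applies to linear labels $\min_ju\cdot q_j$, that is, to a single pooled linear filter. One takes $u=u_s$, $\zeta_j=B^{-27}w_{j,n}$ and threshold $0$.

### 4.2. Our positive result

Write $x(b)$ for the point of $b$ nearest to $t$. If we treat $|t|^2$ as an extra unknown, then each point $q$ of a bag gives a linear inequality $|q-t|^2\ge y$, and $x(b)$ gives a linear equation. The obvious algorithm guesses $x(b)$ in $n+1$ bags and tries $r^{n+1}$ possibilities. We show that about $\sqrt n$ equations suffice, because the inequalities from other bags remove all remaining freedom.

**Lemma 8.** *Let $\varepsilon>0$.*

*(a) Two of the numbers $|q_j-t|^2$ are within $\varepsilon$ of each other with probability at most $r^2\varepsilon/(2\sigma^2)$.*

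*(b) For every fixed $t'\ne t$,*
$$\Pr\big[|f_{t'}(b)-f_t(b)|\le\varepsilon\big]\le\frac{r^2\varepsilon}{\sigma^2\min\{1,|t'-t|\}} .$$

**Proof.** Condition on $p_1,\dots,p_r$, which makes the $q_j$ independent. The first two coordinates of $q_j$ have joint density at most $1/(2\pi\sigma^2)$. A planar annulus whose squared radii differ by $\varepsilon$ has area $\pi\varepsilon$. So the squared distance from $q_j$ to any fixed point has density at most $1/(2\sigma^2)$. A union bound over pairs gives (a).

The event in (b) implies $\big||q_i-t'|^2-|q_j-t|^2\big|\le\varepsilon$ for some $i$ and $j$. For $i\ne j$ this has probability at most $\varepsilon/\sigma^2$. For $i=j$ the difference is normal with standard deviation $2\sigma|t'-t|$. Summing over $i$ and $j$ gives (b). □

Let $1\le m\le n$, and set
$$R=8nr,\qquad\Gamma=\frac{\sigma^2}{16nr^2},\qquad\eta=\frac{\Gamma}{100R},\qquad\delta=\big(16(5R/\eta)^{n+1}\big)^{-1/m}.$$
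Thus $1/\delta=(nr/\sigma)^{O(n/m)}$. Call a bag *bounded* if all its points have norm at most $2R$.

**Lemma 9.** *With probability at least $7/8$ over independent bags $b_1,\dots,b_m$, the following holds. Every affine function $\ell$ with $|\nabla\ell|=1$ that vanishes at $x(b_1),\dots,x(b_m)$ satisfies*
$$\Pr_b\big[b\text{ is bounded and }\ell(x(b))\le-\eta\big]\ge\delta^2/2 .$$

**Proof.** Call a bag *regular* if its points have norm at most $R$ and their squared distances to $t$ differ pairwise by more than $\Gamma$. By Markov's inequality and Lemma 8(a), each of these two conditions fails with probability at most $1/(32n)$. So all $m$ bags are regular with probability at least $15/16$.

Consider the affine functions with unit gradient that vanish somewhere in the ball of radius $R$ about the origin. They have an $\eta$-net of size at most $(5R/\eta)^{n+1}$ in the supremum norm on that ball. Call a member $\ell'$ of the net *light* if the event
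$$b\text{ is regular and }\ell'(x(b))\le\eta$$
has probability at most $\delta$. The probability that all $m$ bags lie in this event for some light $\ell'$ is at most $(5R/\eta)^{n+1}\delta^m=1/16$.

Assume that neither failure occurs, and let $\ell$ be as in the statement. Its neighbor in the net is not light. So the set $E$ of regular bags with $\ell(x(b))\le2\eta$ has probability greater than $\delta$.

Let $E'$ be obtained from $E$ by translating every point of every bag by $-3\eta\nabla\ell$. This changes each squared distance to $t$ by at most $15R\eta<\Gamma/2$, so the index of the nearest point is unchanged. Every bag in $E'$ is therefore bounded and has $\ell(x(b))\le-\eta$.

Given $p_1,\dots,p_r$, the likelihood ratio of this translation has second moment $e^{9r\eta^2/\sigma^2}\le2$. By Cauchy–Schwarz, $\Pr[E]^2\le2\Pr[E']$. □

The algorithm is shown in Fig. 1. Its sample size is $N=O(n\delta^{-2}\log(2/\delta))$. By the $\varepsilon$-net theorem [12], we can choose $N$ so that the following holds with probability at least $7/8$. Every halfspace that contains $x(b)$ with probability at least $\delta^2/2$ contains the nearest point of one of $N$ independent bags.

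> **Algorithm Guess_And_Solve$(m)$**
>
> 1. Draw labeled bags $(b_i,y_i)$ for $1\le i\le m+N$.
> 2. For each choice of points $x_1\in b_1,\dots,x_m\in b_m$, look for a solution $(t',\gamma)\in\mathbb R^{n+1}$ of
> $$\gamma-2t'\cdot x_i+|x_i|^2=y_i\qquad(i\le m),$$
> $$\gamma-2t'\cdot q+|q|^2\ge y_i\qquad(i>m,\ q\in b_i).$$
> If a solution is found, add its $t'$ to a list.
> 3. Draw one more labeled bag $(b,y)$. Return a listed $t'$ with $f_{t'}(b)=y$, if there is one.

*Fig. 1. The algorithm Guess_And_Solve. The variable $\gamma$ stands for $|t|^2$.*

**Theorem 10.** *For every target, every distribution $\mathbf D$ and every $1\le m\le n$, Guess_And_Solve returns exactly $t$ with probability at least $3/4$. Almost surely it returns no other point. It uses $(nr/\sigma)^{O(n/m)}$ examples and solves $r^m$ linear programs. For $m=\lceil\sqrt n\rceil$, its expected running time is $(nr/\sigma)^{O(\sqrt n)}$.*

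**Proof.** With probability at least $3/4$, both Lemma 9 and the net property hold. Consider the choice $x_i=x(b_i)$, for which $(t,|t|^2)$ is feasible. For any feasible $(t',\gamma)$ put
$$\ell(x)=\gamma-|t|^2-2(t'-t)\cdot x.\tag{4}$$
Since $y_i=|x(b_i)-t|^2$, the constraints give $\ell(x(b_i))=0$ for $i\le m$ and $\ell(x(b_i))\ge0$ for $i>m$.

If $t'\ne t$, then Lemma 9 applies to $\ell/|\nabla\ell|$. The net property then gives an $i>m$ with $\ell(x(b_i))<0$, a contradiction. So $t$ is on the list. By Lemma 8(b), step 3 almost surely rejects every other listed point.

A linear program with $n+1$ variables and $rN+m$ constraints can be solved with an expected $O(n^2rN)+e^{O(\sqrt{n\log n})}$ arithmetic operations [17]. This gives the running time. □

Only the first $m$ bags have to be read individually. The others can be replaced by statistical queries, which places the algorithm in the model of Theorem 1.

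**Theorem 11.** *Let $1\le m\le n$ and $0<\varepsilon\le1$. There is an $m$-example statistical learner that finds $t$ to within distance $\varepsilon$ with probability at least $7/8$. It makes $r^mH$ queries of tolerance $1/H$, where $H=\big((nr/\sigma)^{n/m}/\varepsilon\big)^{O(1)}$.*

**Proof.** For each choice of $x_1,\dots,x_m$, consider the pairs $(t',\gamma)\in[-1,1]^n\times[0,n]$ that satisfy the $m$ equations of Fig. 1. If this convex set is nonempty, minimize over it the convex function
$$\Phi(t',\gamma)=\mathbb E\Big[\mathbf 1\{b\text{ is bounded}\}\,\max_{q\in b}\big(y-|q|^2+2t'\cdot q-\gamma\big)_+\Big].$$
Each coordinate of a subgradient is the mean of a function bounded by $4R$, so it can be estimated by one query. Projected subgradient descent thus comes within $\varepsilon'$ of the minimum, with the number of queries and the inverse tolerance both polynomial in $nr/\varepsilon'$ (see [11]).

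For the correct choice, $(t,|t|^2)$ lies in the set and has $\Phi=0$. At $q=x(b)$, the expression in parentheses equals $-\ell(x(b))$, with $\ell$ as in (4). Lemma 9 therefore gives
$$\Phi(t',\gamma)\ge\delta^2\eta\,|t'-t|$$
throughout the set. So one of the resulting candidates is within $\varepsilon'/(\delta^2\eta)$ of $t$.

Return the candidate with the smallest estimate of $\mathbb E\min\{1,|f_{t'}(b)-y|\}$. This mean is at most $(nr)^{O(1)}|t'-t|$. By Lemma 8(b), it is at least $\sigma^2\varepsilon/(4r^2)$ when $|t'-t|\ge\varepsilon$. It suffices to take $\varepsilon'=\delta^2\varepsilon\,(\sigma/(nr))^{C_0}$ for a large constant $C_0$. □

Take $r\ge n^{13}$, $\sigma=r^{-5}$, $m=\lfloor\sqrt n/5\rfloor$ and $\varepsilon=r^{-3}$. Measure a learner by the larger of its number of queries and its inverse tolerance. Theorems 1 and 11 show that the complexity of locating the target is then $r^{\Theta(\sqrt n)}$.

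## 5. Concluding remarks

We have addressed the two distributional questions of Dooly, Goldman and Kwek for smoothed bags. Smoothing allows exact recovery of the target in subexponential time, whatever the dependence within a bag. It does not allow a statistical algorithm whose complexity is polynomial in $n$, $r$ and $1/\sigma$. For such algorithms, a random perturbation is therefore much weaker than a translation chosen by the learner.

Theorem 1 is not a lower bound for all algorithms. Lattice reduction beats statistical queries on some noiseless problems [23], although we see no way to apply it here. Can the bound be derived from a standard cryptographic assumption? Our hard instances also use large polynomial bags and small inverse polynomial noise, and we have not optimized the exponents $13$ and $5$. How much noise is needed before the target can be found in polynomial time?

## References

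[1] J. Alman, S. Patel, R.A. Servedio, Learning functions of halfspaces, arXiv:2603.08700, 2026.

[2] P. Auer, P.M. Long, A. Srinivasan, Approximating hyper-rectangles: learning and pseudo-random sets, in: Proc. STOC, 1997, pp. 314–323.

[3] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan, Smoothed analysis in unsupervised learning via decoupling, in: Proc. FOCS, 2019.

[4] A. Blum, A. Kalai, A note on learning from multiple-instance examples, Mach. Learning 30 (1998) 23–29.

[5] Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, M. Zampetakis, What makes a good fisherman? Linear regression under self-selection bias, in: Proc. STOC, 2023.

[6] A. Daniely, N. Srebro, G. Vardi, Computational complexity of learning neural networks: smoothness and degeneracy, in: Proc. NeurIPS, 2023.

[7] I. Diakonikolas, D.M. Kane, A. Pensia, T. Pittas, A. Stewart, Statistical query lower bounds for list-decodable linear regression, in: Proc. NeurIPS, 2021.

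[8] I. Diakonikolas, D.M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, in: Proc. FOCS, 2017.

[9] T.G. Dietterich, R.H. Lathrop, T. Lozano-Pérez, Solving the multiple-instance problem with axis-parallel rectangles, Artif. Intell. 89 (1997) 31–71.

[10] D.R. Dooly, S.A. Goldman, S.S. Kwek, Real-valued multiple-instance learning with queries, J. Comput. System Sci. 72 (2006) 1–15.

[11] V. Feldman, C. Guzmán, S. Vempala, Statistical query algorithms for mean vector estimation and stochastic convex optimization, in: Proc. SODA, 2017.

[12] D. Haussler, E. Welzl, ε-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127–151.

[13] J. Indritz, An inequality for Hermite polynomials, Proc. Amer. Math. Soc. 12 (1961) 981–983.

[14] M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM 45 (1998) 983–1006.

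[15] A.R. Klivans, A.A. Sherstov, Cryptographic hardness for learning intersections of halfspaces, J. Comput. System Sci. 75 (2009) 2–12.

[16] P.M. Long, L. Tan, PAC learning axis-aligned rectangles with respect to product distributions from multiple-instance examples, Mach. Learning 30 (1998) 7–21.

[17] J. Matoušek, M. Sharir, E. Welzl, A subexponential bound for linear programming, Algorithmica 16 (1996) 498–516.

[18] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[19] S. Patel, S.S. Vempala, Tight bounds for learning polyhedra with a margin, arXiv:2604.14614, 2026.

[20] S. Sabato, N. Tishby, Multi-instance learning with any hypothesis class, J. Mach. Learn. Res. 13 (2012) 2999–3039.

[21] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[22] S. Tiegel, Improved hardness results for learning intersections of halfspaces, in: Proc. COLT, 2024.

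[23] I. Zadik, M.J. Song, A.S. Wein, J. Bruna, Lattice-based methods surpass sum-of-squares in clustering, in: Proc. COLT, 2022.
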